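\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\fG}{\mathfrak G}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\CF}{\mathrm{CF}}
\newcommand{\WB}{\mathrm{WB}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\ebh}{\mathrm{eBH}}
\newcommand{\cebh}{\overline{\mathrm{eBH}}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Approximately Complete Classes for False Discovery Rate Control with E-values}
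\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among deterministic procedures that control the false discovery rate at level $\alpha$ for $K$ arbitrarily dependent e-values, the weighted-mean closed e-Benjamini--Hochberg (eBH) procedures form a complete class with $K2^{K-1}$ parameters. We study how far this class can be reduced if the e-values may be multiplied by a factor $L$ and only a fixed fraction $\gamma<1$ of the number of discoveries has to be recovered. For every constant-free procedure, and for every procedure if $\alpha\le1/\log K$, a single weighted eBH procedure achieves this at all inputs with $L=O((\log K)^2/\log\log K)$. For levels bounded away from one, no class of Vapnik--Chervonenkis dimension below $\exp(K^{1-\eps})$ improves this order. At a fixed level, constant terms change the answer: for small $\gamma$, the factor that weighted eBH needs against all procedures is $K^{1/q+o(1)}$, where $q=\lceil1/\alpha\rceil-1$, and the whole constant-free class does no better. If the inputs are independent and $\alpha+\gamma$ is bounded away from one, a constant factor suffices for the expected number of discoveries, up to an additive constant.

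\medskip
\noindent\textbf{Keywords:} Multiple testing, closed eBH procedure, weighted eBH procedure, arbitrary dependence, lower bounds
\end{abstract}

\section{Introduction}

E-values allow control of the false discovery rate (FDR) of \citet{BH95} without assumptions on dependence. The basic method is the eBH procedure of \citet{WR22}, whose weighted version attaches one weight to each of the $K$ hypotheses. More powerful methods are now available. \citet{XSF25} introduced closed eBH procedures, and \citet{R26} used closure to enlarge the output of a given baseline. \citet{BR26} and \citet{BB26} obtained randomized improvements that are optimal within particular classes of certified rules.

For deterministic procedures, \citet{SW26} showed where such improvements end. Every valid procedure is dominated by an admissible weighted-mean closed eBH ($\cebh$) procedure, and all members of this class without constant terms are admissible. Their result builds on the characterization of e-merging functions by \citet{W25}. Related representations appear in \citet[Proposition~51]{XSF25} and, for true-discovery bounds, in \citet{COI26}.

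This complete class is very large, since it has a separate weight vector for each of the $2^K-1$ intersection hypotheses. For practical use, \citet{SW26} proposed two constant-free rules that depend on only $K$ scores. They also studied a symmetric family with constant terms, whose admissible choices gave identical results in their simulations. Admissibility does not tell us how much is lost by using so few parameters, or by dropping the constant terms.

In this paper, we bound both losses from above and below. Call a class \emph{$(L,\gamma)$-complete} if every target procedure is matched by one member of the class in the following sense: at every input, after the e-values are multiplied by $L$, that member makes at least $\gamma$ times as many discoveries as the target. For weighted eBH, multiplying the e-values by $L$ amounts to raising the level from $\alpha$ to $L\alpha$. Bounding each intersection weight by one suggests a factor of order $K$. To our knowledge, no better general upper bound, and no lower bound for general small classes, has been available.

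\subsection{Contributions}

All procedures below are deterministic, and they are compared by the sizes of their rejection sets. The fraction $\gamma\in(0,1)$ is fixed, and we write
$$\ell_K=\frac{(\log K)^2}{\log\log K}.$$
The results fall into three groups, of which the first two concern large $K$.

\begin{enumerate}
\item \textbf{On constant-free procedures.}
\begin{enumerate}
\item Weighted eBH matches every constant-free procedure with the factor $9\ell_K/(1-\gamma)$. If $\alpha\le1/\log K$, it matches every valid procedure with that factor (Theorem~\ref{thm:upper-cf}).
\item For levels bounded away from one and any $\eps\in(0,1)$, a class that achieves a sufficiently small multiple of $\ell_K$ has Vapnik--Chervonenkis (VC) dimension at least $\exp(K^{1-\eps})$ (Theorem~\ref{thm:lower-cf}). In comparison, weighted eBH has dimension $O(K^2)$.
\end{enumerate}

\item \textbf{On constant terms.} Fix $\alpha$ and let $q=\lceil1/\alpha\rceil-1$.
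\begin{enumerate}
\item If $\gamma<1-q\alpha$, weighted eBH matches every valid procedure with a factor $O(K^{1/q})$ (Theorem~\ref{thm:upper-all}). For any $\gamma$, a factor $L\le cK^{1/q}$ requires dimension at least $\exp(cK/L^q)$, where $c=c(\alpha,\gamma)>0$ (Theorem~\ref{thm:lower-all}).
\item Some admissible procedure is matched by no constant-free procedure, even with the factor $K^{1/q}/(\log K)^3$ (Corollary~\ref{cor:constants}).
\end{enumerate}

\item \textbf{On independent inputs.}
\begin{enumerate}
\item If the inputs are independent and $\alpha+\gamma$ is bounded away from one, weighted eBH with a constant factor matches every valid procedure in expectation, up to an additive constant. The weights are explicit functions of the marginal laws (Theorem~\ref{thm:indep}).
\item Every valid procedure, applied to reciprocals of p-values with independent nulls, satisfies a Simes-type inequality up to an absolute constant (Corollary~\ref{cor:simes}).
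\end{enumerate}
\end{enumerate}

The contrast between independent and dependent inputs has a counterpart in the comparison of simple and optimal auctions; see \citet{BILW20} and \citet{HN19}. Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:indep} treats independent inputs, and it is also needed for the lower bounds in Section~\ref{sec:lower}. One technical lemma is proved in Appendix~\ref{app}.

\section{E-testing procedures and approximate completeness}\label{sec:setting}

This section fixes the notation and states the earlier results that we use.

Let $K\ge2$, $\cK=\{1,\dots,K\}$, and $\FDP_A(R)=|A\cap R|/(|R|\vee1)$. A \emph{procedure} $\cD$ maps each $\mathbf e\in[0,\infty]^K$ measurably to a collection of subsets of $\cK$. A procedure that reports one set is identified with a singleton-valued map. For $\alpha\in(0,1)$, the class $\SP_\alpha$ of valid procedures consists of all $\cD$ such that
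$$\E\Big[\max_{R\in\cD(\mathbf E)}\FDP_{\cN}(R)\Big]\le\alpha$$
for every $\cN\subseteq\cK$ and every random vector $\mathbf E$ with $\E[E_i]\le1$ for $i\in\cN$. The number of discoveries is $r_\cD(\mathbf e)=\max\{|R|:R\in\cD(\mathbf e)\}$. Empty maxima are zero.

A \emph{weight system} $\bm\lambda$ assigns a probability vector $(\lambda_0^A,(\lambda_i^A)_{i\in A})$ to each nonempty $A\subseteq\cK$. It is \emph{constant-free} if $\lambda_0^A=0$ for all $A$. It is convenient to work on the scale $\mathbf x=\alpha\mathbf e$.

\begin{definition}
Let $a\ge0$ and $\varnothing\ne R\subseteq I\subseteq\cK$. The pair $(\mathbf x,R)$ is \emph{$a$-certified by $\bm\lambda$ on $I$} if
\begin{equation}\label{eq:cert}
a\lambda_0^A+\sum_{i\in A}\lambda_i^Ax_i\ge\frac{|A\cap R|}{|R|}
\end{equation}
for every nonempty $A\subseteq I$ on which $\mathbf x$ is finite. We omit $I$ when $I=\cK$.
\end{definition}

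Certification is preserved when $a$ or $\mathbf x$ increases. Dividing \eqref{eq:cert} by $f\in(0,1]$ gives the following restriction property:
\begin{equation}\label{eq:restrict}
\begin{gathered}
\text{if $(\mathbf x,R)$ is $a$-certified and $|R\cap I|\ge f|R|$,}\\
\text{then $(\mathbf x/f,R\cap I)$ is $(a/f)$-certified on $I$.}
\end{gathered}
\end{equation}

At the input $\mathbf e$, the \emph{weighted-mean $\cebh$ procedure} $\cebh_\alpha^{\bm\lambda}$ outputs $\varnothing$ and all $R$ such that $(\alpha\mathbf e,R)$ is $\alpha$-certified by $\bm\lambda$. It belongs to $\SP_\alpha$ \citep{XSF25}. Let $\CF_\alpha$ be the class of these procedures with constant-free $\bm\lambda$. We use the following complete class theorem.

\begin{theorem}[{\citealp[Theorems~4.1 and~5.1]{SW26}}]\label{thm:SW}
For every $\cD\in\SP_\alpha$, there is an admissible $\cebh_\alpha^{\bm\lambda}$ with $\cD(\mathbf e)\subseteq\cebh_\alpha^{\bm\lambda}(\mathbf e)$ for all $\mathbf e$. Every member of $\CF_\alpha$ is admissible.
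\end{theorem}

Here admissibility means that no other member of $\SP_\alpha$ has an output containing that of the given procedure at every input.

For $\mathbf w\in(0,1]^K$ with $\sum_iw_i\le1$, the \emph{weighted eBH procedure} $\ebh_\alpha^{\mathbf w}$ rejects the largest $R$ such that $\alpha w_ie_i|R|\ge1$ for all $i\in R$. Let $\WB_\alpha$ be the class of these procedures. Let $\NW_\alpha\subseteq\CF_\alpha$ be the class of \emph{normalized rules} of \citet[Section~4.2]{SW26}, given by $\lambda_i^A=w_i/\sum_{j\in A}w_j$. Since $\lambda_i^A\ge w_i$, the normalized rule certifies the rejection set of $\ebh_\alpha^{\mathbf w}$; see also \citet[Appendix~A.1]{XFR26}. Hence every upper bound below for $\WB_\alpha$ also holds for the admissible class $\NW_\alpha$.

\begin{definition}
Let $L\ge1$ and $\gamma\in(0,1)$. A class $\fG\subseteq\SP_\alpha$ is \emph{$(L,\gamma)$-complete} for a class $\mathfrak D\subseteq\SP_\alpha$ if, for every $\cD\in\mathfrak D$, there is $\cG\in\fG$ such that
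$$r_\cG(L\mathbf e)\ge\gamma\,r_\cD(\mathbf e)\quad\text{for all }\mathbf e\in[0,\infty]^K.$$
The \emph{dimension} $\dim\fG$ is the maximum over $k\in\cK$ of the VC dimension of the family of sets $\{\mathbf e:r_\cG(\mathbf e)\ge k\}$, $\cG\in\fG$.
\end{definition}

The dimension measures the size of a class without reference to a parametrization. For a finite class, it is at most $\log_2|\fG|$.

\begin{proposition}\label{prop:dim}
The classes $\WB_\alpha$ and $\NW_\alpha$ have dimension $O(K^2)$.
\end{proposition}

\begin{proof}
At a fixed input, the output is determined by the signs of at most $4^K$ affine functions of $\mathbf w$. Any $n$ affine functions on $\mathbb R^K$ have at most $(2n+1)^K$ sign patterns. Shattering $N$ inputs therefore requires $2^N\le(2N4^K+1)^K$, which gives $N=O(K^2)$.
\end{proof}

The same proof applies to the adjusted-normalized rules of \citet{SW26}.

\section{Upper bounds for weighted eBH procedures}\label{sec:upper}

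This section replaces a weight system by a single weight vector. We first treat a known distribution of inputs, and then remove the distribution by a minimax argument.

\subsection{One weight vector for all inputs}

The weights for a set $A$ depend on the input only through $A$. The next lemma exploits this by choosing one set $A$ for several independent inputs at once.

\begin{lemma}\label{lem:decoy}
Let $(\mathbf X,R)$ be a finitely supported random pair that is always $a$-certified by $\bm\lambda$. Let $r=|R|$, $n>0$, and $Y_i=\min\{1,rX_i/n\}$. Suppose that $\E[Y_i]\le y$ for all $i$ in a fixed nonempty set $U$, and let $B=\{i\in R\cap U:Y_i\le1/2\}$. Then, for every $\eps\in(0,1)$,
$$(1-\eps)\,\E|B|\le\frac{2ny}{\eps}+a\,\E[r].$$
\end{lemma}

\begin{proof}
By continuity we may assume $y>0$. Take $j=\lceil\eps/(2y)\rceil$ independent copies of $(\mathbf X,R)$, indexed by superscripts $l$, and let
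$$A=\Big\{i\in U:\sum_{l=1}^jY_i^l<1\Big\}.$$
For $i\in A$, each $X_i^l$ is finite and $r^lX_i^l=nY_i^l$. Multiplying \eqref{eq:cert} for the $l$th copy by $r^l$ and summing gives
$$\sum_l|A\cap B^l|\le a\sum_lr^l+n\sum_{i\in A}\lambda_i^A\sum_lY_i^l\le a\sum_lr^l+n.$$
This also holds if $A$ is empty. Given the $l$th copy, an index $i\in B^l$ lies outside $A$ only if $\sum_{l'\ne l}Y_i^{l'}\ge1/2$. By Markov's inequality, this has probability at most $2(j-1)y\le\eps$. Thus $j(1-\eps)\E|B|\le aj\E[r]+n$, and the claim follows from $1/j\le2y/\eps$.
\end{proof}

Write $h_K=\sum_{k=1}^K1/k$. For an integer $b\ge2$, define the decreasing convex function
$$\phi_b(z)=\sum_{d=1}^\infty(1-2b^dz)_+,\qquad z\in(0,\infty].$$

\begin{proposition}\label{prop:upper}
Let $a\ge0$, $\gamma,\eps\in(0,1)$ and $M>0$. Let $b\ge2$ and $s,t\ge1$ be integers with $b^s\ge K$, and suppose that
\begin{equation}\label{eq:condition}
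(1-\eps)(1-\gamma-a)\,\phi_b\Big(\frac1{\gamma M}\Big)>\frac2{\eps t}\Big(\gamma+\frac{h_K}M\Big)+a(s-1).
\end{equation}
Then, for every weight system $\bm\lambda$, there is $\cG\in\WB_\alpha$ such that $r_\cG(stM\mathbf e)\ge\gamma|R|$ whenever $(\alpha\mathbf e,R)$ is $a$-certified by $\bm\lambda$.
\end{proposition}

\begin{proof}
Let $W=\{\mathbf w\in[b^{-s},1]^K:\sum_iw_i\le st\}$. For an $a$-certified pair $(\mathbf x,R)$ with $r=|R|$, put
$$\Delta(\mathbf w;\mathbf x,R)=\frac2{\eps t}\sum_{i\in\cK}\min\{1,rw_ix_i\}+a(s-1)r-(1-\eps)\sum_{i\in R:\,rx_i\ge1}\phi_b(rw_ix_i).$$
This is a continuous concave function of $\mathbf w$ on the compact convex set $W$.

Step 1: We show that, for every finitely supported random $a$-certified pair $(\mathbf X,R)$, some $\mathbf w\in W$ satisfies $\E[\Delta(\mathbf w;\mathbf X,R)]\ge0$.

Start from $U_0=\cK$. For $k=1,\dots,s$, let $S_k$ consist of the $tb^k$ indices in $U_{k-1}$ with the largest values of $\E[\min\{1,rX_i/b^k\}]$, or of all of $U_{k-1}$ if fewer remain. Set $U_k=U_{k-1}\setminus S_k$ and $w_i=b^{-k}$ for $i\in S_k$. Then $U_s=\varnothing$ and $\mathbf w\in W$.

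For $1\le k<s$, let $B_k=\{i\in R\cap U_k:rX_i\le b^k/2\}$. If $U_k\ne\varnothing$, then Lemma~\ref{lem:decoy} applies with $U=U_k$, $n=b^k$, and $y$ equal to the average of the $tb^k$ expectations selected at stage $k$. It gives
\begin{equation}\label{eq:stage}
(1-\eps)\,\E|B_k|\le\frac2{\eps t}\sum_{i\in S_k}\E[\min\{1,rw_iX_i\}]+a\,\E[r].
\end{equation}
If $U_k=\varnothing$, this is trivial.

Now let $i\in R\cap S_k$ with $rX_i\ge1$. Each term of $\phi_b(rw_iX_i)$ is at most one. The $d$th term is positive only if $b^{k-d}>2rX_i\ge2$, and in that case $k-d\ge1$ and $i\in B_{k-d}$. Hence the last sum in $\Delta$ is at most $\sum_{k=1}^{s-1}|B_k|$. Summing \eqref{eq:stage} over $k$ proves the claim.

Step 2: By Step 1 and the minimax theorem, for any finite set of $a$-certified pairs there is $\mathbf w\in W$ with $\Delta\ge0$ on that set. By compactness of $W$, one vector $\mathbf w$ satisfies $\Delta(\mathbf w;\mathbf x,R)\ge0$ for all $a$-certified pairs. Let $\cG$ be weighted eBH with weights $\mathbf w/(st)$.

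Step 3: Let $(\mathbf x,R)$ be $a$-certified, with $\mathbf x=\alpha\mathbf e$, and suppose that $r_\cG(stM\mathbf e)<\gamma r$. Then the $k$th largest of the numbers $w_ix_i$ is less than $1/(Mk)$ for every $k\ge\gamma r$. Consequently,
$$\sum_{i\in\cK}\min\{1,rw_ix_i\}\le\gamma r+\frac{rh_K}M,$$
and fewer than $\gamma r$ indices satisfy $rw_ix_i\ge1/(\gamma M)$.

The set $A=\{i\in R:rx_i<1\}$ has at most $ar$ elements. Otherwise, the left side of \eqref{eq:cert} would be a convex combination of numbers smaller than $|A|/r$. Therefore the last sum in $\Delta$ is at least $(1-\gamma-a)r\,\phi_b(1/(\gamma M))$. By \eqref{eq:condition}, $\Delta(\mathbf w;\mathbf x,R)<0$, a contradiction.
\end{proof}

\subsection{Two approximate complete class theorems}

The term $a(s-1)$ in \eqref{eq:condition} is the cost of the constant terms. When it stays bounded, we can use about $\log_2K$ stages.

\begin{theorem}\label{thm:upper-cf}
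For every $\gamma\in(0,1)$, there is $K_0$ such that the following holds for $K\ge K_0$ and $\alpha\in(0,1)$. The class $\WB_\alpha$ is $(9\ell_K/(1-\gamma),\gamma)$-complete for $\CF_\alpha$. If $\alpha\le1/\log K$, it is $(9\ell_K/(1-\gamma),\gamma)$-complete for $\SP_\alpha$.
\end{theorem}

\begin{proof}
For $\CF_\alpha$, take $a=0$. For $\SP_\alpha$, use Theorem~\ref{thm:SW} and take $a=1/\log K$. Apply Proposition~\ref{prop:upper} with
$$b=2,\quad s=\lceil\log_2K\rceil,\quad t=1,\quad\eps=\frac12,\quad M=\frac{6\log K}{(1-\gamma)\log\log K}.$$
Summing a geometric series gives $\phi_2(z)\ge\log_2(1/z)-4$. After division by $(1-\gamma)\log\log K$, the left side of \eqref{eq:condition} is therefore at least $1/(2\log2)+o(1)$, while the right side is $2/3+o(1)$. Since $1/(2\log2)>2/3$, the condition holds for large $K$. Finally, $6/\log2<9$ gives $sM\le9\ell_K/(1-\gamma)$ for large $K$, and weighted eBH is increasing in its input.
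\end{proof}

If the inflated level $9\ell_K\alpha/(1-\gamma)$ is below one, then $\alpha\le1/\log K$ automatically. Thus, whenever the theorem can be read as a comparison of two FDR levels, it covers every valid procedure.

At a fixed level, condition~\eqref{eq:condition} instead leads us to use a bounded number of stages.

\begin{theorem}\label{thm:upper-all}
Let $\alpha,\gamma\in(0,1)$, and let $q\ge1$ be an integer with $q\alpha+\gamma<1$. There is $C=C(\alpha,\gamma,q)$ such that $\WB_\alpha$ is $(CK^{1/q},\gamma)$-complete for $\SP_\alpha$ for every $K$.
\end{theorem}

\begin{proof}
Choose $\eps\in(0,1)$ with $(1-\eps)^2(1-\gamma-\alpha)>\eps+\alpha(q-1)$, and take
$$a=\alpha,\quad s=q,\quad b=\lceil K^{1/q}\rceil,\quad t=\lceil4/\eps^2\rceil,\quad M=\frac{2b}{\eps\gamma}+h_K.$$
Then $\phi_b(1/(\gamma M))\ge1-\eps$, and the right side of \eqref{eq:condition} is at most $\eps+\alpha(q-1)$. The result follows from Theorem~\ref{thm:SW} and Proposition~\ref{prop:upper}, since $stM=O(K^{1/q})$.
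\end{proof}

\section{Independent e-values}\label{sec:indep}

We now evaluate procedures at inputs with independent coordinates. The procedures themselves must still be valid under arbitrary dependence.

\subsection{A tail bound for every weight system}

The average of $K$ independent reciprocals of uniform variables grows like $\log K$. The main result of this subsection shows that no weight system can turn this growth into discoveries.

A \emph{$p$-random subset} of a finite set contains each element independently with probability $p$. We need the following maximal inequality, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:max}
Let $T$ and $V$ be independent $2/3$-random and $1/2$-random subsets of a finite set $I$, and let $S=T\cap V$. For every $F:2^I\to[0,\infty)$ and every integer $k\ge0$,
$$\E\Big[\max_{B\subseteq I,\ |B|\le k}\E[F(S\cup B)\mid T]^2\Big]\le3^k\,\E[F(S)^2].$$
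\end{lemma}

The constant does not depend on $|I|$, whereas a union bound over $B$ would cost a factor of order $|I|^k$.

\begin{proposition}\label{prop:tail}
Let $\theta\in(0,1)$ and $d=(1-\theta)/2$. There is a constant $C_\theta\ge3/\theta$ with the following property. Let $\bm\lambda$ be a weight system, $I\subseteq\cK$ and $\mu>0$. Let $X_i$, $i\in I$, be independent, with $\p(X_i\ge z)\le\mu/z$ for all $z>0$. Then, for every integer $r\ge1$,
$$\p\big((\mathbf X,R)\text{ is $\theta$-certified by $\bm\lambda$ on $I$ for some $R$ with }|R|=r\big)\le(C_\theta\mu)^{\lceil dr\rceil}.$$
\end{proposition}

\begin{proof}
We may assume $3\mu\le\theta$, since otherwise the bound exceeds one. By stochastic domination, we may also assume $X_i=\mu/U_i$ for independent uniform variables $U_i$ on $(0,1)$. The variables $c_i=1/X_i$ then have densities bounded by $\mu$. Write $m=\lceil dr\rceil$ and $\mathbf c_J=(c_i)_{i\in J}$.

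Step 1: We define a family of sets with small total volume. Let
$$\Sigma=\Big\{(t_1,\dots,t_m)\in[0,\infty)^m:\sum_kt_k\le r/d\Big\}.$$
For $A\subseteq I$ and distinct $j_1,\dots,j_m\in A$, write $A_k=A\setminus\{j_1,\dots,j_{k-1}\}$ and $J=\{j_1,\dots,j_m\}$. Consider the linear map from $\Sigma$ to $\mathbb R^J$ whose coordinate $j_l$ is $\sum_{k\le l}t_k\lambda_{j_l}^{A_k}$. It is triangular, with determinant $\prod_l\lambda_{j_l}^{A_l}$. Let $\Gamma(A,J)$ be the union of its images over all orderings of $J$.

For fixed $A$, the determinants of all sequences add up to at most one, as is seen by summing over $j_m$, then over $j_{m-1}$, and so on. Hence
\begin{equation}\label{eq:volume}
\sum_{J\subseteq A,\ |J|=m}\operatorname{vol}\Gamma(A,J)\le\frac{(r/d)^m}{m!}\le\Big(\frac{\mathrm e}{d^2}\Big)^m.
\end{equation}

Step 2: Let $T=\{i\in I:U_i>1/3\}$, so that $X_i\le\theta$ on $T$. We show that if $(\mathbf X,R)$ is $\theta$-certified on $I$ and $|R|=r$, then for every $S\subseteq T$ there is $J\subseteq R$ with $|J|=m$ and $\mathbf c_J\in\Gamma(S\cup R,J)$.

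Start from the set $S\cup R$, and give each $i\in R$ a counter equal to zero. While the current set is $A'$, increase the counter of each $i\in A'\cap R$ at rate $\lambda_i^{A'}$. When a counter reaches $c_i$, remove $i$ from the current set. Remove tied indices one at a time, and stop after $m$ removals.

Before the process stops, fewer than $dr$ indices have been removed. The constant term and the indices in $A'\setminus R$ contribute at most $\theta$ to \eqref{eq:cert}. Therefore
$$\sum_{i\in A'\cap R}\lambda_i^{A'}X_i\ge1-d-\theta=d.$$
The sum of the counters, each multiplied by its $X_i$, thus grows at rate at least $d$. This sum never exceeds $r$, so the $m$ removals occur by time $r/d$. The waiting times between removals form a point of $\Sigma$. The map of Step~1 sends this point to $\mathbf c_J$, where $J$ is the removed set.

Step 3: Let $V$ be an independent $1/2$-random subset of $I$, and let $S=T\cap V$. For $J\subseteq I$ with $|J|=m$, define
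$$g_J=\max_{B\subseteq I\setminus J,\ |B|\le r-m}\p\big(\mathbf c_J\in\Gamma(S\cup B\cup J,J)\,\big|\,(U_i)_{i\in I}\big).$$
If a set $R$ of size $r$ is certified, then Step~2, with $B=R\setminus J$, gives $\sum_{J\subseteq R}g_J\ge1$. By the Cauchy--Schwarz inequality, $2^r\sum_Jg_J^2\ge1$. The probability to be bounded is therefore at most $2^r\sum_J\E[g_J^2]$.

The vector $\mathbf c_J$ is independent of $(T\setminus J,V\setminus J)$ and has density at most $\mu^m$. Applying Lemma~\ref{lem:max} on $I\setminus J$, conditionally on $\mathbf c_J$, we obtain
$$\E[g_J^2]\le3^{r-m}\mu^m\,\E[\operatorname{vol}\Gamma(S\cup J,J)]=3^r\mu^m\,\E[\mathbf 1_{\{J\subseteq S\}}\operatorname{vol}\Gamma(S,J)].$$
The equality holds because $S$ is $1/3$-random. By \eqref{eq:volume}, the probability is at most $6^r(\mathrm e\mu/d^2)^m$. Since $r\le m/d$, we can take $C_\theta=\max\{3/\theta,\,6^{1/d}\mathrm e/d^2\}$.
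\end{proof}

\begin{corollary}\label{cor:simes}
There is an absolute constant $C$ with the following property. Let $\cD\in\SP_\alpha$, and let $P_1,\dots,P_K$ be $[0,1]$-valued random variables. Suppose that those indexed by $\cN$ are independent and satisfy $\p(P_i\le t)\le t$ for all $t\ge0$. Then $F=\max_{R\in\cD(1/P_1,\dots,1/P_K)}\FDP_\cN(R)$ satisfies
$$\p(F\ge f)\le C\alpha/f\quad\text{for }f\in(0,1],\qquad\text{and}\qquad\E[F]\le C\alpha\log(\mathrm e/\alpha).$$
\end{corollary}

\begin{proof}
Take $C=8C_{1/2}$. We may assume $C_{1/2}\alpha/f\le1/2$, which implies $\alpha/f\le1/2$. By Theorem~\ref{thm:SW}, \eqref{eq:restrict} and Proposition~\ref{prop:tail} with $I=\cN$ and $\mu=\alpha/f$,
$$\p(F\ge f)\le\sum_{r\ge1}(C_{1/2}\alpha/f)^{\lceil r/4\rceil}\le C\alpha/f.$$
Integrating $\min\{1,C\alpha/f\}$ over $f$ gives the second bound.
\end{proof}

For eBH under the global null, the first bound holds with constant one by the inequality of \citet{S86}. For self-consistent procedures, the second is due to \citet{Su18}, with constant one and under a weaker dependence assumption. Corollary~\ref{cor:simes} extends both, up to a constant, to all of $\SP_\alpha$.

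\subsection{Choosing weights from the marginal laws}

For a random variable $X\ge0$ and $\mu>0$, define
$$g_\mu(X)=\max\{u\in[0,1]:\p(X\ge\mu/u)\ge u\},$$
with $\mu/0=\infty$. The maximum is attained because $u\mapsto\p(X\ge\mu/u)$ is increasing. The weights in the next theorem are an equal mixture of uniform weights and weights proportional to $g_\mu(\alpha E_i)$.

\begin{theorem}\label{thm:indep}
Let $\alpha_0,\gamma\in(0,1)$ with $\alpha_0+\gamma<1$. There is $C=C(\alpha_0,\gamma)$ such that, for every $K$, every $\alpha\le\alpha_0$ and every random vector $\mathbf E$ with independent coordinates, some $\cG\in\WB_\alpha$ satisfies
$$\E[r_\cG(C\mathbf E)]\ge\gamma\sup_{\cD\in\SP_\alpha}\E[r_\cD(\mathbf E)]-C.$$
\end{theorem}

\begin{proof}
Let $f=1-\gamma$, $\theta=\alpha_0/f$ and $\mu=f/(2C_\theta)$. Write $X_i=\alpha E_i$, $g_i=g_\mu(X_i)$ and $\Phi=\sum_ig_i$. Represent each $X_i$ as a decreasing function of a uniform variable $U_i$, with the $U_i$ independent, and let $H=\{i:U_i\le g_i\}$. Then $\E|H|=\Phi$ and $\operatorname{Var}|H|\le\Phi$. By the definition of $g_i$, almost surely $X_i\ge\mu/g_i$ for $i\in H$ and $X_i<\mu/U_i$ for $i\notin H$. In particular, given $H$, the variables $X_i$, $i\notin H$, are independent and satisfy $\p(X_i\ge z\mid H)\le\mu/z$.

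Fix $\cD\in\SP_\alpha$, take $\bm\lambda$ from Theorem~\ref{thm:SW}, and let $R\in\cD(\mathbf E)$ be nonempty. Either $\gamma|R|\le|H|$, or $|R\setminus H|\ge f|R|$. In the second case, $(\mathbf X/f,R\setminus H)$ is $\theta$-certified on $\cK\setminus H$ by \eqref{eq:restrict}. Proposition~\ref{prop:tail}, applied given $H$, yields
$$\gamma\,\E[r_\cD(\mathbf E)]\le\Phi+\frac1f\sum_{r\ge1}r\,2^{-(1-\theta)r/2}.$$
The series is a finite constant, so we are done if $\Phi=0$.

Otherwise, let $\cG$ have weights $w_i=g_i/(2\Phi)+1/(2K)$. If $|H|\ge\Phi/2$, then $(4/\mu)w_iX_i|H|\ge1$ for all $i\in H$, so $r_\cG(4\mathbf E/\mu)\ge|H|$. By Chebyshev's inequality,
$$\E[r_\cG(4\mathbf E/\mu)]\ge\Phi-\frac\Phi2\,\p(|H|<\Phi/2)\ge\Phi-2.$$
Combining the two displays proves the theorem.
\end{proof}

\citet{RW09} derived optimal weights within a class of weighted p-value procedures. The comparison in Theorem~\ref{thm:indep} loses constants, but it ranges over all valid procedures, including those tailored to the law of $\mathbf E$.

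\section{Lower bounds for approximately complete classes}\label{sec:lower}

This section constructs procedures that no small class can match. We sample a long list of inputs and design a weight system that succeeds on all typical members of the list. This is possible because each set $A$ is difficult for only a few of them, and the weights for $A$ can be divided among those few. The counting follows the random-coding argument for list decoding \citep{E91}.

\subsection{A random construction}\label{sec:construction}

Fix $\alpha_0,\gamma\in(0,1)$, and let $\alpha\le\alpha_0$. Take integers $q,\rho\ge1$, $D\ge2$ and $n_0\ge2\rho$ with $2n_0D^q\le K$. Set
\begin{gather*}
\delta=\frac{\gamma(1-\alpha_0)}4,\qquad\tau=\frac\delta{8q},\qquad u=\frac{\delta\tau\rho}4,\qquad\sigma=\frac{8q}{\delta\tau^2D},\\
n_k=n_0D^k,\qquad\xi_k=\frac{\sigma n_k}\rho\qquad(k=0,\dots,q).
\end{gather*}
Choose disjoint blocks $G_0,\dots,G_q\subseteq\cK$ with $|G_k|=n_k$.

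A random \emph{configuration} is generated as follows. Independently, each index in $G_k$ is a \emph{marker} with probability $\delta\rho/n_k$, a \emph{signal} with probability $\rho/n_k$, and neither otherwise. Independently of this, draw iid \emph{background} variables $Z_1,\dots,Z_K$ from a finitely supported law on $[0,\infty)$, to be specified. Let
$$X_i=\begin{cases}\infty,&i\text{ is a marker},\\ \max\{\xi_k,Z_i\},&i\text{ is a signal in }G_k,\\ Z_i,&\text{otherwise}.\end{cases}$$
Let $H$ be the set of markers, let $R_k$ be the set of signals in $G_k$, and let $R=H\cup R_0\cup\dots\cup R_q$. The configuration is \emph{typical} if
$$\max_k|R_k|\le(1+\tau)\rho,\qquad|R|\ge(1+\delta/2)(q+1)\rho,\qquad|H|\le2\delta(q+1)\rho.$$
Chernoff's bounds give
\begin{equation}\label{eq:typical}
\p(\text{not typical})\le(q+3)\exp(-\tau^2\rho/3).
\end{equation}

\begin{lemma}\label{lem:decode}
Sample $N\le\exp(u)$ independent configurations. With probability at least $1-q\exp(-n_0)$, there are numbers $\nu_i^A\ge0$ with $\sum_{i\in A}\nu_i^A\le\tau$ for all $A$, such that the following holds. For every typical sampled configuration and every nonempty $A$ disjoint from its set $H$,
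$$\sum_{i\in A}\nu_i^AX_i\ge1\qquad\text{or}\qquad\frac{|A\cap R|}{|R|}\le\frac{1-\tau}{q+1}.$$
\end{lemma}

\begin{proof}
Say that a configuration \emph{$k$-matches} $A$ if $A\cap G_k$ contains no marker and at least $\tau\rho$ signals. A calculation for each coordinate gives
$$\E\big[\mathbf 1_{\{A\cap G_k\cap H=\varnothing\}}(1+\delta)^{|A\cap R_k|}\big]=1.$$
A $k$-match therefore has probability at most $(1+\delta)^{-\tau\rho}\le\exp(-2u)$.

With $m=\lceil2n_k/u\rceil$, the probability that at least $m$ samples $k$-match $A$ is at most $N^m\exp(-2um)\le\exp(-2n_k)$. There are $2^{n_k}$ possible sets $A\cap G_k$. Hence, with probability at least $1-q\exp(-n_0)$, every $A$ is $k$-matched by at most $2n_k/u$ samples, for each $k<q$. Assume this event.

Fix $A$ and start from $\nu^A=0$. For each $k<q$, consider every sample that $k$-matches $A$ and has a signal in $A\cap(G_{k+1}\cup\dots\cup G_q)$. Choose one such signal $i$ and add $1/\xi_{k+1}$ to $\nu_i^A$. Since $\xi_{k+1}=2qn_k/(\tau u)$, the total weight is at most $\tau$. Each sample treated in this way satisfies the first alternative.

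Now consider a typical sample with $A\cap H=\varnothing$ that was not treated. Every block before the last one in which $A$ has a signal contributes fewer than $\tau\rho$ signals to $A$. Thus
$$|A\cap R|\le(1+\tau)\rho+q\tau\rho\le(1+\delta/4)\rho\le(1-\tau)(1+\delta/2)\rho,$$
which gives the second alternative.
\end{proof}

We next relate the length of the list to the dimension. Let $\kappa=\gamma(q+1)\rho$ and $f=(1+\alpha_0)/2$. Since $1-2\delta/\gamma=f$, a typical configuration satisfies
\begin{equation}\label{eq:fraction}
|R'\setminus H|\ge f|R'|\quad\text{for every $R'$ with }|R'|\ge\kappa.
\end{equation}
For a given factor $L$, say that $\cG$ \emph{fails} on a configuration if the configuration is typical and $r_\cG(L\mathbf X/\alpha)<\kappa$.

\begin{lemma}\label{lem:vc}
Let $\fG$ be $(L,\gamma)$-complete for $\mathfrak D$, and suppose that each $\cG\in\fG$ fails with probability at least $p>0$. Suppose also that, with probability at least $1/2$ over $N$ independent configurations, some $\cD\in\mathfrak D$ satisfies $R\in\cD(\mathbf X/\alpha)$ for all the typical ones. Then $1+\dim\fG\ge c_0p^2N$, where $c_0>0$ is an absolute constant.
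\end{lemma}

\begin{proof}
The failure events have VC dimension at most $\dim\fG$. We use the uniform law of large numbers in \citet[Theorem~8.3.23]{V18}: for a family of events of VC dimension at most $v$, the expected supremum of the difference between empirical and true probabilities is at most $C_0\sqrt{(1+v)/N}$, with $C_0$ absolute.

If this bound were below $p/2$, then, with probability greater than $1/2$, every $\cG\in\fG$ would fail on some sample. This event would meet the event that $\cD$ exists. For each $\cG$, a sample on which it fails would then satisfy $r_\cG(L\mathbf X/\alpha)<\kappa\le\gamma r_\cD(\mathbf X/\alpha)$, contradicting completeness. We can thus take $c_0=1/(4C_0^2)$.
\end{proof}

\subsection{Procedures with constant terms}

A constant term can cover the second alternative in Lemma~\ref{lem:decode} when $(q+1)\alpha\ge1$.

\begin{theorem}\label{thm:lower-all}
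Let $\alpha,\gamma\in(0,1)$, and let $q\ge1$ be an integer with $(q+1)\alpha\ge1$. There is $c=c(\alpha,\gamma,q)>0$ such that, for $1\le L\le cK^{1/q}$, every class $\fG\subseteq\SP_\alpha$ that is $(L,\gamma)$-complete for $\SP_\alpha$ satisfies
$$\dim\fG\ge\exp(cK/L^q).$$
\end{theorem}

\begin{proof}
Use the construction with $\alpha_0=\alpha$, $Z_i=0$, and
$$D=\Big\lceil\frac{16qL}{\alpha\delta\tau^2}\Big\rceil,\qquad\rho=\Big\lfloor\frac K{4D^q}\Big\rfloor,\qquad n_0=2\rho,\qquad N=\lfloor\exp(u)\rfloor.$$
By taking $c$ small, we make $\rho$ larger than any given constant. Moreover, $\rho$ is then at least a constant multiple of $K/L^q$.

On the event of Lemma~\ref{lem:decode}, let $\lambda_i^A=\nu_i^A$ and $\lambda_0^A=1-\sum_i\nu_i^A$. Then $\alpha\lambda_0^A\ge(1-\tau)/(q+1)$. Either alternative of the lemma implies \eqref{eq:cert} with $a=\alpha$. Hence $R\in\cebh_\alpha^{\bm\lambda}(\mathbf X/\alpha)$ for all typical samples.

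Now fix $\cG\in\SP_\alpha$ and draw one configuration. For $i\notin H$, we have $\E[LX_i/\alpha\mid H]\le2L\sigma/\alpha\le1$. Given $H$, the vector $L\mathbf X/\alpha$ is therefore a valid input with null set $\cK\setminus H$. By FDR control and \eqref{eq:fraction},
$$\p\big(\text{typical and }r_\cG(L\mathbf X/\alpha)\ge\kappa\big)\le\frac\alpha f=\frac{2\alpha}{1+\alpha}.$$
By \eqref{eq:typical}, $\cG$ fails with probability at least $(1-\alpha)/4$ when $\rho$ is large. Lemma~\ref{lem:vc} then gives $\dim\fG\ge\exp(u/2)$ for large $\rho$. Since $u=\delta\tau\rho/4$, the result follows.
\end{proof}

For $q=\lceil1/\alpha\rceil-1$ and $\gamma<1-q\alpha$, Theorems~\ref{thm:upper-all} and~\ref{thm:lower-all} both apply. By Proposition~\ref{prop:dim}, the best factor for $\WB_\alpha$ or $\NW_\alpha$ then lies between constant multiples of $(K/\log K)^{1/q}$ and $K^{1/q}$. For bounded $L$, the dimension must be exponential in $K$, so the exponential size of the class in Theorem~\ref{thm:SW} cannot be avoided.

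\begin{corollary}\label{cor:constants}
Fix $\alpha,\gamma\in(0,1)$, and let $q=\lceil1/\alpha\rceil-1$ and $L=K^{1/q}/(\log K)^3$. For large $K$, there is an admissible $\cD\in\SP_\alpha$ such that every $\cG\in\CF_\alpha$ satisfies $r_\cG(L\mathbf e)<\gamma r_\cD(\mathbf e)$ for some $\mathbf e$.
\end{corollary}

\begin{proof}
Otherwise, by Theorem~\ref{thm:SW}, $\CF_\alpha$ is $(L,\gamma)$-complete for $\SP_\alpha$. By Theorem~\ref{thm:upper-cf} with the fraction $1/2$, $\WB_\alpha$ is then $(18\ell_KL,\gamma/2)$-complete for $\SP_\alpha$. Theorem~\ref{thm:lower-all} gives $\dim\WB_\alpha\ge\exp(c'\log K\log\log K)$ for a constant $c'>0$. For large $K$, this contradicts Proposition~\ref{prop:dim}.
\end{proof}

\subsection{Constant-free procedures}

Without constant terms, we cover the second alternative in Lemma~\ref{lem:decode} by a heavy-tailed background. A background with tail of order $\mu/z$ can have mean of order $\mu\log K$, and this mean must reach about $1/q$. There is room for $q$ of order $\log K/\log\log K$ blocks, which leads to $\mu$ of order $1/\ell_K$.

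\begin{theorem}\label{thm:lower-cf}
For $\alpha_0,\gamma,\eps\in(0,1)$, there are $c>0$ and $K_0$ such that the following holds for $K\ge K_0$, $\alpha\le\alpha_0$ and $1\le L\le c\ell_K$. Every class $\fG\subseteq\SP_\alpha$ that is $(L,\gamma)$-complete for $\CF_\alpha$ satisfies
$$\dim\fG\ge\exp(K^{1-\eps}).$$
\end{theorem}

\begin{proof}
Step 1: We choose the parameters. Let $\beta=\eps/5$ and
\begin{gather*}
s=\lfloor\beta\log_2K\rfloor,\qquad D=\lceil(\log K)^5\rceil,\qquad q=\Big\lfloor\frac{\beta\log K}{\log D}\Big\rfloor,\qquad\mu=\frac4{sq},\\
n_0=\lfloor K^{1-\beta}/2\rfloor,\qquad\rho=\lfloor K^{1-3\beta}\rfloor,\qquad N=\lfloor\exp(\mu\rho2^{-s})\rfloor.
\end{gather*}
For large $K$, these satisfy the requirements of Section~\ref{sec:construction}, and $1/\mu$ has order $\ell_K$. Moreover,
$$\frac\sigma\mu=\frac{128q^4s}{\delta^3D}\to0,\qquad\xi_0=K^{2\beta+o(1)},\qquad u=K^{1-3\beta+o(1)},\qquad\log N=K^{1-4\beta+o(1)}.$$
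We may therefore assume $\sigma\le\mu$, $\xi_0\ge2^{s+3}\log K$, $N\le\exp(u)$ and $s\ge16$.

Let $Z_i=\mu2^j$ with probability $2^{-j}$ for $j=1,\dots,s$, and let $Z_i=\mu$ with probability $2^{-s}$. Then
$$\mu\le Z_i\le\mu2^s,\qquad\E[Z_i]\ge\mu s,\qquad\p(Z_i\ge z)\le2\mu/z.$$

Step 2: We construct a constant-free procedure that certifies all typical samples. Call a configuration \emph{low on $A$} if the average of its background over $A$ is less than $\mu s/2$. By Chernoff's bound, this has probability at most
$$\exp(-|A|s2^{-s}/8)\le\exp(-2|A|2^{-s}).$$
If $|A|\ge\mu\rho$, then $N\le\exp(|A|2^{-s})$. The probability that at least $m=\lceil2^{s+1}\log K\rceil$ of the $N$ samples are low on such a set is thus at most $\exp(-m|A|2^{-s})\le K^{-2|A|}$. By a union bound, with probability at least $1-2/K$, each such set has at most $2^{s+1}\log K$ low samples. Assume this event and that of Lemma~\ref{lem:decode}.

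Define the weights for $A$ by adding three parts.
\begin{enumerate}[(i)]
\item Start from $\nu^A$, whose total is at most $\tau\le1/4$.
\item If $|A|\ge\mu\rho$, then for each sample that is low on $A$ and has a signal in $A$, add $1/\xi_0$ to the weight of one such signal. The total added is at most $1/4$.
\item Spread the remaining weight, which is at least $1/2$, uniformly over $A$.
\end{enumerate}
The resulting system $\bm\lambda$ is constant-free.

We check \eqref{eq:cert} for a typical sample and a set $A$ disjoint from its markers. If $|A\cap R|\le\mu|R|$, it follows from $X_i\ge\mu$. Otherwise, $|A|\ge\mu\rho$ and $A$ contains a signal. If the sample is low on $A$, part~(ii) contributes at least one. If it is not low, part~(iii) contributes at least $\mu s/4=1/q$, and either alternative of Lemma~\ref{lem:decode} gives \eqref{eq:cert}. Hence $R\in\cebh_\alpha^{\bm\lambda}(\mathbf X/\alpha)$ for all typical samples.

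Step 3: We show that each fixed $\cG\in\SP_\alpha$ fails with probability $1-o(1/K)$, uniformly in $\cG$ and $\alpha$. Let $\bm\lambda'$ be a weight system for $\cG$ from Theorem~\ref{thm:SW}, and let $\theta=\alpha_0/f<1$. Given $H$, the variables $X_i$, $i\notin H$, are independent, and
$$\p(X_i\ge z\mid H)\le\frac{2\sigma+2\mu}z\le\frac{4\mu}z.$$
Choose $c$ so small that $L\le c\ell_K$ implies $4C_\theta L\mu/f\le1/2$.

Suppose that the configuration is typical and that some $R'\in\cG(L\mathbf X/\alpha)$ has $|R'|\ge\kappa$. By \eqref{eq:fraction} and \eqref{eq:restrict}, the pair $(L\mathbf X/f,R'\setminus H)$ is $\theta$-certified by $\bm\lambda'$ on $\cK\setminus H$, and $|R'\setminus H|\ge f\kappa$. By Proposition~\ref{prop:tail}, applied given $H$, this has probability at most
$$\sum_{r\ge f\kappa}2^{-(1-\theta)r/2}=o(1/K).$$
The bound in \eqref{eq:typical} is also $o(1/K)$, which proves the claim.

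Lemma~\ref{lem:vc} with $p=1/2$ now gives $1+\dim\fG\ge c_0N/4$. Since $\log N=K^{1-4\beta+o(1)}$ and $\eps=5\beta$, the theorem follows.
\end{proof}

Together with Theorem~\ref{thm:upper-cf}, this shows that the best factor for $\WB_\alpha$ and for $\NW_\alpha$ against $\CF_\alpha$ has order exactly $\ell_K$, for $\alpha\le\alpha_0$. The procedures constructed in Step~2 are admissible by Theorem~\ref{thm:SW}.

\begin{remark}
Step~3 uses only that the competitor's rejection sets are $\alpha_0$-certified at $L\mathbf X$. The lower bound therefore also holds for competitors in $\SP_{L\alpha}$ applied to the original e-values, provided that $L\alpha\le\alpha_0$.
\end{remark}

\begin{remark}
Independence cannot be dropped from Theorem~\ref{thm:indep}. Let $\dim\fG\le\exp(K^{1-\eps})$. By Step~3 and the uniform law of large numbers, the samples can be chosen so that every $\cG\in\fG$ fails on a fraction $1-o(1/K)$ of them. Let $\mathbf E$ equal $\mathbf X/\alpha$ for a uniformly chosen typical sample. The procedure of Step~2 then always makes at least $(q+1)\rho$ discoveries, whereas $\E[r_\cG(c\ell_K\mathbf E)]\le\gamma(q+1)\rho+o(1)$ for all $\cG\in\fG$. Here $\gamma$ can be any fixed positive fraction.
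\end{remark}

\section{Conclusion}

We have measured what is lost when the complete class of weighted-mean $\cebh$ procedures is replaced by a small class. Against constant-free procedures, at levels bounded away from one, weighted eBH and the normalized rules need a factor of order $(\log K)^2/\log\log K$. No class of dimension below $\exp(K^{1-\eps})$ improves this order. At a fixed level, constant terms raise the factor to a power of $K$. Both gaps rely on dependence among the inputs, since for independent inputs and $\gamma<1-\alpha$ a constant factor suffices in expectation, up to an additive constant.

These results concern orders of growth. The constants have not been optimized, and those derived from Proposition~\ref{prop:tail} are large. The upper bounds compare numbers of discoveries and do not assert that one rejection set contains another. We have not determined the exponent at a fixed level when $\gamma\ge1-q\alpha$ with $q=\lceil1/\alpha\rceil-1$, and we have not treated randomized procedures.

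\appendix

\section{Omitted proof from Section~\ref{sec:indep}}\label{app}

The proof uses the classical method of linearizing a maximal operator and multiplying it by its adjoint. The idea that noise makes likelihoods insensitive to a few coordinates appears in \citet{PW16}. A related second-moment calculation for planted sets is used by \citet{MNSZ22}.

\begin{proof}[Proof of Lemma~\ref{lem:max}]
For each value of $T$, fix a maximizing set $B(T)$. Let $\pi$ be the law of the $1/3$-random set $S$. Let $p_T$ be the density, with respect to $\pi$, of the conditional law of $S\cup B(T)$ given $T$.

It suffices to show that the operator $(\Lambda F)(T)=\langle p_T,F\rangle_\pi$, from $L^2(\pi)$ to the square-integrable functions of $T$, has squared norm at most $3^k$. The operator $\Lambda\Lambda^*$ has the symmetric nonnegative kernel $\langle p_T,p_{T'}\rangle_\pi$. By Schur's test, it is enough to prove that
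\begin{equation}\label{eq:schur}
\E\big[\langle p_T,p_{T'}\rangle_\pi\big]\le3^k\quad\text{for each fixed }T'.
\end{equation}

Given $T$, the set $S\cup B(T)$ contains each $i$ independently with probability $a_i$. Here $a_i=1$ for $i\in B(T)$, and otherwise $a_i$ equals $a_i^0=\mathbf 1_{\{i\in T\}}/2$. Define $a_i'$ in the same way from $T'$. Then
$$\langle p_T,p_{T'}\rangle_\pi=\prod_{i\in I}\psi(a_i,a_i'),\qquad\psi(a,a')=3aa'+\tfrac32(1-a)(1-a').$$
Let $b_i=2$ for $i\in B(T)$ and $b_i=1$ otherwise. There are two cases.
\begin{enumerate}[(i)]
\item If $i\in B(T')$, then $\psi(a_i,a_i')=3a_i\le3b_i/2$.
\item If $i\notin B(T')$, then $\psi(a_i,a_i')\le b_i\psi(a_i^0,a_i')$. This is an equality for $i\notin B(T)$. For $i\in B(T)$, it follows from $\psi(1,0)=0$, $\psi(1,1/2)=3/2$, $\psi(0,1/2)=3/4$ and $\psi(1/2,1/2)=9/8$.
\end{enumerate}
Since $B(T)$ and $B(T')$ each have at most $k$ elements,
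$$\langle p_T,p_{T'}\rangle_\pi\le2^k(3/2)^k\prod_{i\notin B(T')}\psi(a_i^0,a_i').$$
The variables $a_i^0$ are independent with mean $1/3$. The function $\psi$ is affine in its first argument, and $\psi(1/3,a')=1$ for all $a'$. The last product therefore has mean one, which proves \eqref{eq:schur}.
\end{proof}

\end{document}
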